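# A Dichotomy for Exact Semidefinite Formulations of Real and Complex Uniform CDT Subproblems with Any Number of Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadratic minimization over two balls has an exact semidefinite formulation, over both the real and the complex field. We determine how far this property extends. Consider a strictly feasible intersection of finitely many nonredundant balls in $\mathbb R^n$ with $n\ge3$, or in $\mathbb C^n$ with $n\ge2$. We prove that some semidefinite program, with constraints independent of the objective, is exact for every quadratic objective if and only if no three boundary spheres meet transversally at a feasible point. Over $\mathbb C$, where objectives are Hermitian, either the simple eigenvalue relaxation is exact for all objectives or no such semidefinite program of any size is. In real dimension at least four, the criterion also allows linear inequalities. The negative half follows from a local theorem: one corner of the feasible set on the boundary of an enclosing ellipsoid excludes every exact semidefinite formulation. In particular, there is none for the trust-region subproblem in $\mathbb R^n$, $n\ge3$, with two linear cuts that cross inside the ball.

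**Keywords:** uniform CDT subproblem; hidden convexity; extended trust-region subproblem; spectrahedral shadow; sums of squares

**MSC:** 90C20; 90C22; 90C26; 14P10

## 1. Introduction

The uniform Celis–Dennis–Tapia (CDT) subproblem minimizes a nonconvex quadratic function over two balls. We consider its version with any number of constraints, over $\mathbb F=\mathbb R$ or $\mathbb F=\mathbb C$:

$$
\begin{aligned}
(\mathrm P)\qquad \min_{w\in\mathbb F^n}\quad & w^HAw+2\operatorname{Re}(b^Hw)\\
\text{s.t.}\quad & f_j(w)=\|w-c_j\|^2-r_j^2\le0, && j\in J_B,\\
& f_j(w)=\operatorname{Re}(a_j^Hw)-\beta_j\le0, && j\in J_H.
\end{aligned}
$$

Here $A$ is Hermitian with smallest eigenvalue $\lambda_1$, the index sets are finite, and $J_B\neq\emptyset$. The feasible set is $\Omega$, the $j$th ball is $B_j$, and its boundary is $S_j$. We identify $\mathbb F^n$ with $\mathbb R^d$, where $d=n$ or $d=2n$. Gradients and their linear independence are always taken over $\mathbb R$. A *quadratic* is a function of the same form as the objective, plus a real constant. We study (P) under three assumptions.

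**Assumption 1.** Some point satisfies all constraints strictly.

**Assumption 2.** No constraint can be deleted without changing $\Omega$.

**Assumption 3.** Either $d\ge4$, or $d=3$ and $J_H=\emptyset$.

An *exact semidefinite formulation* for a compact set $\Omega$ is a linear matrix inequality $M(w,W,\eta)\succeq0$ with the following property. For every $(A,b)$, the infimum of $\operatorname{tr}(AW)+2\operatorname{Re}(b^Hw)$ subject to it equals the minimum of the quadratic objective on $\Omega$. The inequality may depend on $\Omega$ in any way, but not on $(A,b)$. Its size and the number of auxiliary variables $\eta$ are arbitrary.

A projection of the solution set of a linear matrix inequality is called a *spectrahedral shadow*. Closures and dual cones of shadows are shadows [1]. Hence an exact formulation exists if and only if

$$\mathcal C(\Omega)=\operatorname{conv}\{(w,ww^H):w\in\Omega\}$$

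is a shadow.

Exact formulations are a central form of hidden convexity [2]. For one ball, the Shor relaxation is exact. Sturm and Zhang [3] treated a real ball with one linear cut. Burer and Anstreicher [4] treated two parallel cuts and showed that their relaxation can fail when the cuts intersect. Burer and Yang [5] proved it exact for any number of non-intersecting cuts. For two real balls, exact formulations were given by Kelly, Ouyang and Yang [6] and by Burer [7]. Stronger relaxations for related problems continue to be developed [8,9]. To our knowledge, it has remained open whether two intersecting cuts, or three balls, admit any exact formulation. NP-hardness is no obstacle, since (P) is solvable in polynomial time when the number of constraints is fixed [10].

Over $\mathbb C$, the Shor relaxation is exact for two strictly feasible quadratic constraints [11]. For two complex balls, Xu, Ma and Yang [12] showed that a smaller relaxation, obtained by shifting $A$ by $\lambda_1$, is already exact, and they based a linear-time algorithm on it. They proposed studying the hidden convexity of further problems. General conditions for exactness of the Shor relaxation appear in [13,14], but failure of that relaxation does not exclude larger ones.

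The first convex semialgebraic sets that are not shadows were found by Scheiderer [15]. Fawzi [16] added sets of separable quantum states. Bodirsky, Kummer and Thom [17] added the copositive cones of order at least five. We use the sum-of-squares criterion behind these results, and the idea from [17] of reducing to monomials with fractional exponents. The new ingredients are an obstruction in two variables and a construction that places it at any corner on a real or complex sphere.

Call a feasible point a *triple point* if three constraints with linearly independent gradients are active there. Our main result, Theorem 4, says that **under Assumptions 1–3, (P) has an exact semidefinite formulation if and only if it has no triple point.**

The paper is organized as follows. Section 2 gives exact formulations when there is no triple point, by combining a geometric lemma with known arguments. Section 3 proves the nonexistence theorem and the main result. Section 4 gives consequences and examples, and Section 5 concludes.

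## 2. Hidden Convexity in the Absence of Triple Points

Assumptions 1–3 hold throughout this section.

### 2.1. Caps and Corners

Let $\Gamma$ be a subset of the boundary $S$ of an ellipsoid. A point $p\in\Gamma$ is a *corner* of $\Gamma$ if there are real polynomials $g_1,g_2$ that vanish at $p$, have independent differentials on the tangent space $T_pS$, and satisfy

$$\Gamma=\{w\in S:g_1(w)\ge0,\ g_2(w)\ge0\}\quad\text{near }p.$$

For $i\in J_B$, define the *cuts* of $B_i$ by $h_{ij}=f_j-f_i$ for $j\in J_B\setminus\{i\}$ and $h_{ij}=f_j$ for $j\in J_H$. They are nonconstant affine functions. With $P_i=\{w:h_{ij}(w)\le0\ \forall j\}$, we have

$$\Omega=\bigcup_{i\in J_B}(B_i\cap P_i),\qquad \Omega\cap S_i=S_i\cap P_i. \tag{1}$$

There is a point $o_i\in S_i$ at which all cuts are negative. To find it, join a strictly feasible point to a point that violates only constraint $i$.

The *cap* of a cut $h$ is $\{w\in S_i:h(w)>0\}$. A nonempty cap is *maximal* if no other cap properly contains it. The cuts with maximal caps suffice to describe $B_i\cap P_i$, because $B_i\cap\{h\le0\}$ is the convex hull of $S_i\cap\{h\le0\}$.

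**Lemma 1.**

*(i) Suppose that on every $S_i$ the distinct maximal caps are pairwise disjoint. Then, at each point of $P_i\cap\operatorname{int}B_i$, all active cuts define the same hyperplane. Moreover, there is no triple point.*

*(ii) Otherwise there is a triple point, and some set $\Omega\cap S_l$ has a corner.*

**Proof.** (i) Two distinct hyperplanes through an interior point of $B_i$ divide $S_i$ into four nonempty open parts. Their caps are therefore neither nested nor disjoint.

Let $h$ be active at $w\in P_i\cap\operatorname{int}B_i$, and let its cap lie in the maximal cap of $h'$. Then $w$ lies in the convex hull of the closed cap of $h$, so $h'(w)\ge0$ and $h'$ is active too. Hence $h$ and $h'$ define the same hyperplane. So do any two active cuts with maximal caps. This proves the first claim.

Now let $v\in\Omega$. If $v$ lies on no sphere, then by (1) and the first claim the active gradients span at most one dimension. If $v\in S_i$, the other active constraints correspond to cuts vanishing at $v$. Such a cut with an empty cap has zero tangential gradient. Any other has a cap tangent at $v$ to a maximal cap, and disjoint maximal caps with the common boundary point $v$ are tangent. So all tangential gradients are parallel, and $v$ is not a triple point.

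(ii) Let $D_1,\dots,D_k$ be the maximal caps on a sphere $S_i$ on which two of them overlap. Stereographic projection from $o_i$ turns them into open balls in $\mathbb R^{d-1}$, none containing another. Two boundaries that meet are thus externally tangent or transversal. Let $Z$ be the closure of $S_i\setminus\bigcup_j\overline{D_j}$.

We claim that some $v\in Z$ lies on two transversal boundaries. Suppose not. Then each point of $Z$ lies on at most two boundaries, and if on two, they are externally tangent. Since $d-1\ge2$, near each of its points $Z$ coincides with $S_i\setminus\bigcup_jD_j$ and contains the boundaries through that point. Thus $Z\cap\partial D_j$ is open and closed in the connected set $\partial D_j$.

Put $J=\{j:\partial D_j\subset Z\}$. The set $Z\cup\bigcup_{j\in J}D_j$ is nonempty, open and closed, so it is $S_i$. A cap with $j\in J$ meets no other maximal cap, since that cap would meet $\partial D_j$. Every cap misses $Z$, so every index belongs to $J$. The caps are then pairwise disjoint, a contradiction. The claim follows, and $v$ is a triple point.

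Suppose $d\ge4$, and project $S_i$ stereographically from $v$. Caps with $v$ on their boundary become half-spaces, and the other caps become bounded. Outside a bounded set, the image of $\Omega\cap S_i$ therefore coincides with a polyhedron $Q\subset\mathbb R^{d-1}$. Since $v\in Z$, this polyhedron is unbounded and has interior points. It has two nonparallel normals, so it has faces of codimension two.

One such face is unbounded. If $Q$ contains a line, any of them is. Otherwise take one containing an unbounded edge, which is possible as $d-1\ge3$. A distant relative interior point of this face gives a corner.

Suppose $d=3$, so that $J_H=\emptyset$. The inversion $w=v+x/\|x\|^2$ identifies $\Omega$ near $v$ with the distant part of

$$Q=\{x:(c_j-v)^Tx\ge\tfrac12\text{ for all }j\text{ active at }v\}.$$

The recession cone of $Q$ is three-dimensional by Assumption 1, and it is pointed because $v$ is a triple point. Choose a facet of this cone, with normal $c_l-v$. By Assumption 2, no other active normal has the same direction. The face of $Q$ on which constraint $l$ is active is then a polygon whose recession cone is that facet. Outside a bounded set, this polygon equals the sector defined by its two nonparallel unbounded edges. Hence $v$ is a corner of $\Omega\cap S_l$. $\square$

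### 2.2. The Complex Case

The relaxation of [12] extends to (P) as the convex problem

$$
\begin{aligned}
(\mathrm C)\qquad\min_{w,t}\quad & w^H(A-\lambda_1I)w+2\operatorname{Re}(b^Hw)+\lambda_1t\\
\text{s.t.}\quad & \|w\|^2\le t,\\
& t-2\operatorname{Re}(c_j^Hw)+\|c_j\|^2-r_j^2\le0, && j\in J_B,\\
& f_j(w)\le0, && j\in J_H.
\end{aligned}
$$

**Theorem 1.** *Let $\mathbb F=\mathbb C$. If there is no triple point, then (C) and the Shor relaxation have the same optimal value as (P) for every $(A,b)$.*

**Proof.** We use the eigenvector perturbation of [12,13]. Let $(w,t)$ be an extreme point of the compact optimal set of (C). It suffices to show that $t=\|w\|^2$.

Suppose that $t>\|w\|^2$, and choose $i\in J_B$ maximizing $f_i(w)$. Then $w\in P_i\cap\operatorname{int}B_i$. Each active ball constraint of (C) is the $i$th one, or the $i$th one plus an active cut. Each active half-space constraint is itself an active cut. By Lemma 1, the linear parts of the active constraints span at most two dimensions.

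Let $v$ be an eigenvector for $\lambda_1$. The space $\{(\zeta v,\tau):\zeta\in\mathbb C,\tau\in\mathbb R\}$ has real dimension three, so it contains a nonzero direction preserving all active constraints. Small steps of either sign in this direction are feasible. The objective is affine along it, so both steps are optimal. This contradicts extremality.

If $(w,W)$ is feasible for the Shor relaxation, then $W\succeq ww^H$, and $(w,\operatorname{tr}W)$ is feasible for (C) with no larger objective value. So the Shor relaxation is exact too. $\square$

### 2.3. The Real Case

Keep one cut of $B_i$ for each maximal cap, and write it as $\alpha_{ij}^T(1,w)\ge0$. Let $\mathcal L_i=\{(z_0,w):\|w-z_0c_i\|\le r_iz_0\}$. Let $\mathcal K_i$ be the cone of matrices $Z=\begin{pmatrix}z_0&w^T\\w&W\end{pmatrix}\succeq0$ with

$$\operatorname{tr}W-2c_i^Tw+(\|c_i\|^2-r_i^2)z_0\le0,\qquad Z\alpha_{ij}\in\mathcal L_i,\qquad\alpha_{ij}^TZ\alpha_{ik}\ge0\quad\forall j,k. \tag{2}$$

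Burer and Yang [5] proved the following. If no two of these cuts are active at a common point of $B_i\cap P_i$, then the slice $z_0=1$ of $\mathcal K_i$ is exact for every quadratic objective on $B_i\cap P_i$. Equivalently, it equals $\mathcal C(B_i\cap P_i)$.

**Theorem 2.** *Let $\mathbb F=\mathbb R$. If there is no triple point, then $\mathcal C(\Omega)$ is the slice $z_0=1$ of $\sum_{i\in J_B}\mathcal K_i$.*

**Proof.** By Lemma 1, the hypothesis of [5] holds when the cuts are kept and $r_i$ is slightly decreased. Let $Z\in\mathcal K_i$ have $z_0=1$, and let $Z^0$ be the rank-one lift of an interior point of $B_i\cap P_i$. For $0<s<1$, the matrix $(1-s)Z+sZ^0$ satisfies the first two conditions in (2) strictly. It is therefore feasible for a slightly smaller radius, and so lies in $\mathcal C(B_i\cap P_i)$.

Letting $s\to0$ shows that the slice of $\mathcal K_i$ is $\mathcal C(B_i\cap P_i)$. The only element of $\mathcal K_i$ with $z_0=0$ is zero, so the result follows from (1). $\square$

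## 3. Corners Exclude Every Exact Semidefinite Formulation

**Theorem 3.** *Let $f$ be a strictly convex quadratic on $\mathbb F^n$ with negative minimum, and let $\Omega\subset\{f\le0\}$ be compact and semialgebraic. If $\Gamma=\Omega\cap\{f=0\}$ has a corner, then $\mathcal C(\Omega)$ is not a spectrahedral shadow.*

The idea is as follows. An exact formulation writes all nonnegative quadratics as sums of squares from one finite-dimensional space of functions. Magnifying a corner with two incommensurable exponents turns this space into a space spanned by monomials. We exhibit nonnegative quadratics whose limits no such space can represent.

### 3.1. Sums of Squares from a Fixed Space

The first lemma is known [15,16,18]. We include the short proof. Standard facts on semialgebraic sets can be found in [19].

**Lemma 2.** *Let $\Gamma$ be compact and semialgebraic, and let $\mathcal C(\Gamma)$ be a shadow. Then there is a semialgebraic map $u:\Gamma\to\mathbb R^N$ such that every quadratic that is nonnegative on $\Gamma$ equals $u^TGu$ on $\Gamma$ for some $G\succeq0$.*

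**Proof.** Write $\mathcal C(\Gamma)$ as an affine image of $\{\eta:M(\eta)\succeq0\}$, with $M$ real symmetric and affine. After passing to the affine hull and removing the common kernel, we may assume strict feasibility. Choose a feasible preimage $\eta(w)$ of $(w,ww^H)$ semialgebraically.

A nonnegative quadratic $q$ defines an affine function of $\eta$ that is nonnegative on the feasible set. By semidefinite duality, there are $B\succeq0$ and $\beta\ge0$ with

$$q(w)=\operatorname{tr}\big(BM(\eta(w))\big)+\beta=\|B^{1/2}M(\eta(w))^{1/2}\|_F^2+\beta .$$

Let $u$ consist of $1$ and the entries of $M(\eta(w))^{1/2}$. $\square$

Let $\mathcal M$ be the real linear span of the functions $X^aY^b$ on $(0,\infty)^2$, with $a,b\in\mathbb Q$. For $0<\delta<1$, put

$$Q_\delta(X,Y)=4X^2-1+\frac4{\delta^2}\,(Y-X^2+X+\delta)^2. \tag{3}$$

**Lemma 3.** *There is no finite-dimensional subspace $V\subset\mathcal M$ such that every $Q_\delta$ is a sum of squares of elements of $V$.*

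**Proof.** Suppose that $V$ exists. If $F\in V$ and $F^2\le Q_\delta$, then $F$ stays bounded as $X\to0$ for each fixed $Y$, and as $Y\to0$ for each fixed $X$. So only monomials with $a,b\ge0$ occur in the squares. Let $D$ be a common denominator of all exponents occurring in $V$.

Restrict to the curve $Y=\ell_\delta(X):=X^2-X-\delta$ with $2\le X\le3$. Each relevant monomial becomes a linear combination of the functions

$$X^{j/D}\ell_\delta(X)^{k/D},\qquad0\le j\le J,\quad0\le k<D,$$

where $J$ does not depend on $\delta$. Collect these functions in a vector $\psi_\delta$. Then

$$4X^2-1=\psi_\delta^TG_\delta\psi_\delta\quad\text{on }[2,3],\qquad G_\delta\succeq0. \tag{4}$$

The entries $X^{(j+k)/D}(X-1)^{k/D}$ of $\psi_0$ are linearly independent. Indeed, a linear relation extends analytically to $X>1$. Nonzero groups of terms with different $k$ have different orders of vanishing at $X=1$, and for fixed $k$ the powers of $X$ are distinct.

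Hence $\int_2^3\psi_\delta\psi_\delta^T\,dX$ tends to a positive definite matrix as $\delta\to0$. Integrating (4) shows that $G_\delta$ stays bounded. Passing to a subsequence gives (4) with $\delta=0$ and some $G_0\succeq0$.

Continue this identity analytically to the upper half-plane and let $X\to0$. Every entry of $\psi_0$ tends to zero, except the constant entry with $j=k=0$. So a diagonal entry of $G_0$ equals $-1$, which is impossible. $\square$

### 3.2. Passing to Monomials

We use the Abhyankar–Jung theorem in the following form [20]. Consider a monic polynomial whose coefficients are convergent power series in $(t_1,t_2,\tau)$, and whose discriminant is a monomial in $t_1,t_2$ times a unit. Then its roots are convergent complex power series in $(t_1^{1/D},t_2^{1/D},\tau)$ for some $D$.

**Lemma 4.** *Let $u(g_1,g_2,\tau)$ be a semialgebraic map on $(0,\nu)^2\times U$, where $U\subset\mathbb R^k$ is open and $k\ge0$. Give $g_1,g_2$ positive weights with irrational ratio. For every $\tau_0\in U$ outside the zero set of a nonzero polynomial, there are*

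- *monomials $t_1,t_2$ in $g_1,g_2$, with rational exponents and positive weights,*
- *an integer $R$, and*
- *a vector $F$ of convergent real power series,*

*such that $u=(t_1t_2)^{-R}F(t_1,t_2,\tau-\tau_0)$ whenever $t_1,t_2>0$ and $\|\tau-\tau_0\|$ are small.*

**Proof.** Each component $u_j$ is a root of a square-free polynomial $\Pi_j$ with coefficients in $\mathbb R[g_1,g_2,\tau]$. It is also continuous outside the zero set of some nonzero polynomial. Let $\Delta(g_1,g_2,\tau)$ be the product of the latter polynomials and of the leading coefficients and discriminants of all $\Pi_j$.

Exactly one monomial $g^{\mu_0}$ in $\Delta$ has least weight. Let $c(\tau)$ be its coefficient, and suppose that $c(\tau_0)\ne0$. The vectors $(1,0)$, $(0,1)$ and $\mu-\mu_0$, for the other exponents $\mu$ of $\Delta$, have positive weight. So they generate a pointed rational cone. Choose rational generators $e_1,e_2$ of its extreme rays such that all these vectors are nonnegative integer combinations of them, and put $t_j=g^{e_j}$.

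In the variables $(t_1,t_2,\tau-\tau_0)$, the polynomial $\Delta$ is a monomial in $t_1,t_2$ times a unit, and so is each of its factors. The product of $u_j$ and the leading coefficient of $\Pi_j$ is a root of a monic polynomial to which the Abhyankar–Jung theorem applies. On the connected region where $t_1,t_2>0$ and $\tau-\tau_0$ are small, the roots are distinct and $u_j$ is continuous. The product therefore equals a single root there, and that root has real coefficients. Divide by the leading coefficient and replace $t_1,t_2$ by their $D$th roots. $\square$

Consider a function of $P\in(0,\infty)^2$ and $\varepsilon>0$, defined for each $P$ when $\varepsilon$ is small enough. Call it *expandable* if it equals a series

$$\sum_{e\in E}c_e(P)\,\varepsilon^e,\qquad c_e\in\mathcal M,$$

that converges absolutely for each $P$ and small $\varepsilon$, where $E\subset\mathbb R$ has finitely many elements below any bound.

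**Lemma 5.** *Let $u_\varepsilon(P)\in\mathbb R^N$ have expandable entries. There is a finite-dimensional space $V\subset\mathcal M$ with the following property. If $G_\varepsilon\succeq0$ and $u_\varepsilon^TG_\varepsilon u_\varepsilon$ converges pointwise to a real function $Q$ as $\varepsilon\to0$, then $Q$ is a sum of squares of elements of $V$.*

**Proof.** Consider the minors of matrices with columns $u_\varepsilon(P_1),\dots,u_\varepsilon(P_r)$, for arbitrary points $P_j$. Let $r$ be the largest order of a minor whose series is nonzero; the case $r=0$ is trivial. Among the minors of this order, choose rows and points $P_1,\dots,P_r$ for which the leading exponent $e_0$ is least.

For every $P$ and small $\varepsilon$, maximality of $r$ gives

$$u_\varepsilon(P)=\sum_{j=1}^rv_{j,\varepsilon}(P)\,u_\varepsilon(P_j).$$

By Cramer's rule, $v_{j,\varepsilon}(P)$ is the chosen minor with $P_j$ replaced by $P$, divided by the chosen minor. By minimality of $e_0$, it converges to the ratio $v_j(P)$ of the two coefficients of $\varepsilon^{e_0}$. Thus $v_j\in\mathcal M$.

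Put $H_\varepsilon=\big(u_\varepsilon(P_j)^TG_\varepsilon u_\varepsilon(P_k)\big)_{j,k}\succeq0$. Then $u_\varepsilon^TG_\varepsilon u_\varepsilon=v_\varepsilon^TH_\varepsilon v_\varepsilon$. The diagonal entries of $H_\varepsilon$ converge to $Q(P_j)$, so a subsequence of $H_\varepsilon$ converges to some $H\succeq0$. Hence $Q=v^THv$, and we take $V=\operatorname{span}\{v_1,\dots,v_r\}$. $\square$

### 3.3. Proof of Theorem 3

Suppose that $\mathcal C(\Omega)$ is a shadow. Since $f\le0$ on $\Omega$, the set $\mathcal C(\Gamma)$ is the slice of $\mathcal C(\Omega)$ on which the linearization of $f$ vanishes. So it is a shadow too. After an $\mathbb F$-affine change of variables, $\{f=0\}$ is the unit sphere $S$. Take $u$ from Lemma 2.

**Step 1: Choice of the corner.** Complete $g_1,g_2$ by linear functions $\tau\in\mathbb R^{d-3}$ to local coordinates on $S$. All nearby points with $g_1=g_2=0$ are corners. Fix an irrational $\theta\in(\frac13,\frac12)$. Choose such a corner $p$ at which Lemma 4 applies for the weights $(1,2-\theta)$ and $(1+\theta,2-\theta)$, each taken in both orders.

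For small $\varepsilon$, put $\rho=\varepsilon^\theta$. The choice of $\theta$ gives

$$\varepsilon=o(\rho^2),\qquad\rho^3=o(\varepsilon). \tag{5}$$

**Step 2: Coordinates.** Let $H=\{v\in\mathbb F^n:p^Hv=0\}$. It equals $T_pS$ in the real case and has real codimension one in $T_pS$ in the complex case. After possibly exchanging $g_1$ and $g_2$, we may assume that $dg_2|_H\ne0$. We distinguish two cases.

- **Case A:** $dg_1$ and $dg_2$ are independent on $H$. This always holds over $\mathbb R$.
- **Case B:** they are dependent on $H$.

Choose real-orthonormal vectors $e,e'\in H$ with $dg_2(e)=0$ and $dg_2(e')>0$. In Case A, require also $dg_1(e)\ne0$. Over $\mathbb C$, require $e'=\mathrm ie$. This is possible because $H\cap\ker dg_2$ has odd real dimension, so $v\mapsto dg_2(\mathrm iv)$ does not vanish identically on it. Rescale $g_2$ so that $dg_2(e')=1$.

Write

$$w=(1-\omega-\mathrm is)\,p+xe+ye'+w',$$

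where $\omega,s,x,y$ are real and $w'$ is $\mathbb F$-orthogonal to $p,e,e'$. Over $\mathbb R$, the coordinate $s$ is identically zero. Then $\xi=(x,y,s,w')$ gives analytic coordinates on $S$ near $p$, in which

$$2\omega=\|w-p\|^2=\|\xi\|^2+O(\|\xi\|^4),\qquad g_2=y+\gamma s+O(\|w'\|+\|\xi\|^2). \tag{6}$$

Here $\gamma$ is a constant, taken to be $0$ over $\mathbb R$. For some $a\neq0$, we also have

$$
g_1=\begin{cases}ax+O(|y|+|s|+\|w'\|+\|\xi\|^2)&\text{in Case A},\\ -as+O(|g_2|+\|\xi\|^2)&\text{in Case B}.\end{cases} \tag{7}
$$

The second line holds because $dg_1$ minus a multiple of $dg_2$ is nonzero and vanishes on $H=\ker ds$. Put $\sigma=\operatorname{sign}a$. Let $\kappa=1$ in Case A and $\kappa=1+\theta$ in Case B.

**Step 3: Nonnegative quadratics.** Fix $\delta\in(0,1)$. Over $\mathbb C$, define

$$L=2(\omega+\mathrm is)+(2\mathrm i\rho+2\gamma\rho^2-\sigma\varepsilon)(x+\mathrm iy)-\delta\varepsilon^2 .$$

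This function is complex affine in $w$, because $\omega+\mathrm is=1-p^Hw$ and $x+\mathrm iy=e^Hw$. Its real and imaginary parts are

$$\operatorname{Re}L=2\omega-2\rho(y-\gamma\rho x)-\sigma\varepsilon x-\delta\varepsilon^2, \tag{8}$$

$$\operatorname{Im}L=2(s+\rho x)+(2\gamma\rho^2-\sigma\varepsilon)y. \tag{9}$$

Over $\mathbb R$, let $L$ be the right side of (8). In both cases

$$q_\varepsilon(w)=\frac{4\|w-p\|^2}{\varepsilon^2}-1+\frac{4\big(|L|^2+\|w'\|^2\big)}{\delta^2\varepsilon^4}$$

is a quadratic. We claim that $q_\varepsilon\ge0$ on $\Gamma$ for small $\varepsilon$.

Suppose that $w\in\Gamma$ and $q_\varepsilon(w)<0$. Then

$$\|w-p\|<\varepsilon/2,\qquad|L|<\delta\varepsilon^2/2,\qquad\|w'\|<\delta\varepsilon^2/2 .$$

The following estimates are uniform over such $w$. By (8) and (5),

$$y-\gamma\rho x=O(\varepsilon^2/\rho),\qquad\text{so}\qquad y=O(\rho\varepsilon).$$

Over $\mathbb C$, equations (9) and (5) now give $s=-\rho x+O(\varepsilon^2)$.

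Put $X=\sigma x/\varepsilon\in(-\frac12,\frac12)$. By (6),

$$2\omega=\varepsilon^2X^2+o(\varepsilon^2),\qquad g_2=y-\gamma\rho x+O(\varepsilon^2).$$

In particular $g_2=O(\varepsilon^2/\rho)=o(\rho\varepsilon)$. Substituting into (7) and (8) yields

$$\frac{g_1}{|a|\varepsilon^\kappa}=X+o(1),\qquad\frac{2\rho\,g_2}{\varepsilon^2}\le X^2-X-\frac\delta2+o(1).$$

Since $g_1\ge0$, we have $-o(1)\le X<\frac12$, and so $X^2-X\le o(1)$. Then $g_2<0$ for small $\varepsilon$, contradicting $w\in\Gamma$. This proves the claim. By Lemma 2, $q_\varepsilon=u^TG_\varepsilon u$ on $\Gamma$ with $G_\varepsilon\succeq0$.

**Step 4: Magnification.** For $X,Y>0$, let $\varphi_\varepsilon(X,Y)\in S$ be the point with coordinates

$$x=\sigma\varepsilon X,\qquad y=\gamma\rho x+\frac{\varepsilon^2Y}{2\rho},\qquad w'=0,$$

and, over $\mathbb C$, $s=-\rho x$. This map does not depend on $\delta$. By (5)–(7),

$$g_1\circ\varphi_\varepsilon=|a|\,\varepsilon^\kappa\,(X+o(1)),\qquad g_2\circ\varphi_\varepsilon=\tfrac12\,\varepsilon^{2-\theta}\,(Y+o(1)). \tag{10}$$

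Thus $\varphi_\varepsilon(X,Y)\in\Gamma$ for small $\varepsilon$. By (5), (6), (8) and (9), at this point

$$\|w-p\|^2=\varepsilon^2X^2+o(\varepsilon^2),\qquad L=\varepsilon^2(X^2-X-\delta-Y)+o(\varepsilon^2).$$

Therefore $q_\varepsilon\circ\varphi_\varepsilon\to Q_\delta$ pointwise.

It remains to check that $u\circ\varphi_\varepsilon$ is expandable. The functions $g_1$, $g_2$ and $\tau-\tau(p)$ are analytic in $\xi$ and vanish at $p$. Their compositions with $\varphi_\varepsilon$ are thus expandable, with positive exponents and polynomial coefficients. By (10), the leading coefficients for $g_1$ and $g_2$ are positive multiples of $X$ and $Y$.

By the binomial series, every rational power of $g_1\circ\varphi_\varepsilon$ or $g_2\circ\varphi_\varepsilon$ is then expandable. The monomials $t_1,t_2$ of Lemma 4, for the weights $(\kappa,2-\theta)$, acquire positive leading exponents. Substituting into the convergent series of that lemma shows that $u\circ\varphi_\varepsilon$ is expandable.

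Lemma 5 now gives one finite-dimensional space $V\subset\mathcal M$, independent of $\delta$, in which every $Q_\delta$ is a sum of squares. This contradicts Lemma 3. $\square$

### 3.4. The Main Result

**Theorem 4.** *Under Assumptions 1–3, the following statements are equivalent.*

*(a) Problem (P) has no triple point.*

*(b) The set $\Omega$ has an exact semidefinite formulation of some finite size.*

*(c) Over $\mathbb C$, the Shor relaxation is exact for every objective. Over $\mathbb R$, the formulation in Theorem 2 is exact for every objective.*

*Over $\mathbb C$, they are also equivalent to exactness of (C) for every objective.*

**Proof.** Theorems 1 and 2 give (a)⇒(c), and (c)⇒(b) is immediate. If (a) fails, Lemma 1(i) shows that two maximal caps overlap. Lemma 1(ii) then gives a corner, and Theorem 3 excludes (b). Finally, the proof of Theorem 1 shows that (a) implies exactness of (C), and that exactness of (C) implies (c). $\square$

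**Remark 1.** The restriction $d\ge3$ is necessary. In the plane, $\Omega$ is a finite union of triangles and circular segments. Each has an exact formulation [3,21], and these combine as in Theorem 2. Projecting this formulation also covers $\mathbb C^1$.

## 4. Consequences and Examples

Theorem 3 does not require the other constraints to be balls.

**Corollary 1.** *Let $\Omega=\{w\in\mathbb F^n:f_1(w)\le0,\dots,f_m(w)\le0\}$, where $f_1$ is a strictly convex quadratic and the other $f_j$ are real polynomials. Suppose that at some feasible point $f_1$ and at least two other constraints are active, and the active gradients are linearly independent. Then $\Omega$ has no exact semidefinite formulation, and the cone of quadratics nonnegative on $\Omega$ is not a shadow.*

**Proof.** By the implicit function theorem, there is a nearby feasible point at which exactly $f_1$ and two other constraints are active, with independent gradients. It is a corner, so Theorem 3 applies. The second claim follows because $\mathcal C(\Omega)$ is an affine slice of the dual of that cone. $\square$

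Thus the complex S-lemma for two constraints has no lossless analogue for three transversally meeting ellipsoids, whatever linear matrix inequalities and auxiliary variables are allowed. On a set as in Corollary 1, every fixed level of the moment hierarchy has a gap for some objective.

**Example 1 (two crossing cuts).** Let $d\ge3$, and cut the unit ball by two half-spaces whose distinct boundary hyperplanes meet inside the open ball. Their intersection crosses the sphere transversally, so Corollary 1 applies. Hence no finite family of semidefinite constraints closes the gap observed in [4]. For $d\ge4$, Lemma 1 and Theorem 4 give a converse to the theorem of [5]. Under Assumptions 1 and 2, a ball with linear cuts has an exact formulation only if no two cuts are active at a common feasible point of the open ball.

**Example 2 (three unit balls).** Take the centres $e_1,e_2,e_3$ in $\mathbb R^3$, or $(1,0),(\mathrm i,0),(0,1)$ in $\mathbb C^2$. The origin is a triple point, so no exact formulation exists. The same holds after any small perturbation of the centres and radii. The number two in [6,7,12] therefore cannot be increased without a further hypothesis.

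**Example 3 (collinear centres).** If all constraints are balls with centres on one real line, the active gradients span at most two dimensions. Theorems 1 and 2 then apply, for any number of balls. A complex line is not enough. The balls of radius $\sqrt2$ centred at $(1,0),(\mathrm i,0),(-1,0)\in\mathbb C^2$ have the triple point $(0,1)$.

## 5. Conclusions

Under Assumptions 1–3, problem (P) has an exact semidefinite formulation precisely when it has no triple point. In that case a formulation of polynomial size exists, and over $\mathbb C$ the eigenvalue relaxation suffices. Otherwise a single corner excludes formulations of every size, over both fields.

The negative results concern formulations whose constraints do not depend on the objective. They do not exclude objective-dependent reformulations or polynomial-time algorithms. We have also not classified all degenerate configurations with half-spaces in $\mathbb R^3$, where a sphere may carry cusps but no corner. A natural next question is how fast the size of a semidefinite approximation must grow as its error tends to zero when a triple point is present.
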